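# CHI-SQUARE ORACLE INEQUALITIES FOR MANY BLOCKS

Claude

*Autonomous unpublished manuscript*

A Gaussian vector of dimension $d$ with identity covariance is cut into $m$ blocks of equal size, and the squared length of its mean is to be estimated. An oracle reveals which blocks should be estimated without bias and which should be discarded. We study the smallest achievable ratio, uniformly in the mean, of mean squared error to one plus this ideal risk. For all $d\ge2$ and all $m$, the ratio has order $\log d+\sqrt{m\log d}$. We find its exact asymptotics as $d\to\infty$ in every regime of $m$. The value $2\log d$, known for a single block, persists if and only if $m=o(\log d)$. For the coordinatewise oracle the value is $\kappa_1\sqrt{d\log d}$, with an explicit constant $\kappa_1\approx0.243$.

*AMS subject classifications:* 62C20, 62F10, 62G05.
*Keywords and phrases:* Quadratic functionals, ideal adaptation, block thresholding, non-central chi-square, sparse mixtures.

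## 1 Introduction

In estimating a $d$-dimensional Gaussian mean, an oracle that keeps or kills each coordinate can be mimicked at the cost of a factor $2\log d$ (Donoho and Johnstone, 1994). Johnstone (2001a) found the same sharp factor for the squared length of the mean, and Johnstone (2001b) gave related bounds for weighted sums of squares. The oracle in the chi-square result, however, makes a single decision for the whole vector.

This paper asks what happens when the oracle may decide separately on each of $m$ equal blocks. Risks for a quadratic functional do not add over blocks, because the biases of the discarded blocks all have the same sign. The one-block theory therefore does not supply the answer.

We find that the price of the oracle remains $2\log d$ while $m=o(\log d)$. For $m$ of order $\log d$ it is a larger multiple of $\log d$, given by a variational problem for two-point normal mixtures. Beyond that it grows like $\sqrt{m\log d}$, with a constant that depends on the degrees of freedom of a block. Section 2 states these results and proves the upper bounds. Section 3 proves the matching lower bounds.

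The closest earlier work for many blocks concerns rates over parameter classes. Laurent and Massart (2000) estimate quadratic functionals by a penalized maximum, with penalties that grow with the number of models. Cai and Low (2005, 2006) introduce centered soft thresholding of squares and, by combining it with penalized maximization, obtain adaptive rates over Besov and $\ell_p$ balls. Collier, Comminges and Tsybakov (2017) find minimax rates over sparse vectors, with an elbow at sparsity $\sqrt d$. For the *linear* functional, Collier et al. (2018) show that adaptation moves the elbow to $\sqrt{d\log d}$. These results suggest the order of magnitude in the coordinatewise case. To our knowledge, the oracle ratio itself, its constants and the transition at $m\asymp\log d$ have not been determined before.

Section 4 considers the unequal, dyadic blocks that arise in estimation of $\int f^2$. Section 5 treats the oracle that uses linear shrinkage, and shows that rules which handle each block separately pay a factor at least proportional to $m$. Facts about chi-square likelihood ratios and some proof details are gathered in the last section.

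## 2 Estimating the norm block by block

Let $y\sim N_d(\theta,I)$, with $d=mb$, and divide the coordinates into $m$ blocks of size $b$. Let $\xi_i$ and $W_i$ be the squared lengths of the $i$th blocks of $\theta$ and $y$. The $W_i\sim\chi^2_b(\xi_i)$ are independent, and the target is $\rho=\sum\xi_i$.

For $S\subset\{1,\dots,m\}$ put $\rho_S=\sum_S\xi_i$. The statistic $\sum_S(W_i-b)$ has squared bias $\rho_{S^c}^2$ and variance $\sigma^2(S)=2b|S|+4\rho_S$. The ideal risk and the price of the oracle are

$$R(\theta)=\min_S\{\rho_{S^c}^2+\sigma^2(S)\},\qquad 
\Lambda(m,b)=\inf_{\hat\rho}\sup_\theta\frac{E(\hat\rho-\rho)^2}{1+R(\theta)},\tag{1}$$

where the infimum is over all estimators based on $y$. In this notation, Johnstone (2001a) shows that $\Lambda(1,d)\sim2\log d$.

Set $L=1+\log(b\sqrt m)$ and $\beta=\sqrt{8/b}$, and note that $1+\frac12\log d\le L\le1+\log d$. With $(u)_j$ denoting the rising factorial, define

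$$K_b(a,a')=\sum_{j\ge1}\frac{(aa')^j}{j!}\,\frac{(b/2)^j}{(b/2)_j},\qquad 
\kappa_b=\max_{a>0}\frac{a^2}{(1+\beta a)\sqrt{K_b(a,a)}}.\tag{2}$$

Let $I(p,a)$ be the Kullback–Leibler divergence of $(1-p)N(0,1)+pN(a,1)$ from $N(0,1)$, and put

$$\Psi(h)=\sup\{pa^2:\ 0<p\le1,\ a>0,\ I(p,a)\le h\}.\tag{3}$$

**Theorem 2.1** *Let $(m,b)$ vary so that $d=mb\to\infty$. Then $\Lambda(m,b)\sim\Lambda^*$, where*

*(i)* $\Lambda^*=\kappa_b\sqrt{2mL}$ *if $m/L\to\infty$;*

*(ii)* $\Lambda^*=m\Psi(L/m)$ *if $m=O(L)$.*

Every sequence has a subsequence of one of these two types, so no regime is omitted. The Appendix shows that $1/6\le\kappa_b\le C$, that $\Psi$ is continuous, and that

$$2h<\Psi(h)\le2h+2\log2,\qquad \Psi(th)\le t^2\Psi(h)\quad(t\ge1).\tag{4}$$

Here and below, $C$ and $c$ denote positive constants, absolute unless otherwise stated.

**Corollary 2.1** *Let $d\to\infty$.*

*(a) $\Lambda(m,b)\sim2\log d$ if and only if $m=o(\log d)$.*

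*(b) For the coordinatewise oracle,*

$$\Lambda(d,1)\sim\kappa_1\sqrt{d\log d},\qquad \kappa_1=\max_{\xi>0}\frac{\xi^2}{(2+4\xi)\sqrt{\cosh\xi-1}}\approx0.243 .$$

*(c) If $b\sim\log d$, then $\Lambda(m,b)\sim\kappa_\infty\sqrt d$, where $\kappa_\infty=\max_{u>0}u/\sqrt{e^u-1}\approx0.805$.*

**Proof** Part (a) follows from (4) by passing to subsequences, since $L\sim\log d$ in case (ii) and $\Lambda^*/\log d\to\infty$ in case (i). For (b), use $K_1(a,a)=\cosh(\sqrt2a)-1$. For (c), use $2mL\sim d$ and $\kappa_b\to\kappa_\infty$ (Section 6.1). ∎

Blocks of length about $\log d$ are a standard choice for estimating $\theta$ itself. There they reduce the oracle factor to a constant (Cai, 1999), in contrast with (c).

### 2.1 An oracle inequality for all $m$ and $b$

We pass to standard units:

$$X_i=\frac{W_i-b}{\sqrt{2b}},\qquad \mu_i=\frac{\xi_i}{\sqrt{2b}},\qquad q_S=\sum_S\mu_i,\qquad q=\frac{\rho}{\sqrt{2b}},\qquad\delta=\frac1{2b}.$$

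For a given $S$ write $k=|S|$ and $B=q_{S^c}$. Division by $2b$ turns $1+\rho_{S^c}^2+\sigma^2(S)$ into $\delta+B^2+k+\beta q_S$.

A $\chi^2_b(\xi)$ variable is distributed as the sum of a central $\chi^2_b$ and an independent non-central chi-square with zero degrees of freedom (Siegel, 1979). We may therefore suppose that

$$X_i=Z_i+D_i,\qquad D_i\ge0,$$

where all the summands are independent and each $Z_i$ is a copy of a standardized central $\chi^2_b$ variable $Z$. For $0\le s<2/\beta$,

$$\log Ee^{sZ}\le\frac{s^2}{2-\beta s},\qquad \log Ee^{sD_i}=\frac{\mu_is}{1-\beta s/2}.\tag{5}$$

Thus $D_i$ is stochastically increasing in $\mu_i$, and $\sum D_i$ has mean $q$ and variance

$$\beta q\le\beta q_S+B^2+4\delta.\tag{6}$$

Each absolute moment of $Z$, and of $m^{-1/2}\sum Z_i$, is bounded uniformly in $m$ and $b$.

Our first estimator is a penalized maximum of the kind used by Cai and Low (2006). Put

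$$H_0=\sum_iX_i,\qquad H_t=\sum_i\{(X_i-t)_+-E(Z-t)_+\},\quad t=1,2,\dots$$

Let $v_t=80me^{-t/12}$ for $t\ge0$. Let $s_0=1/\beta$, and $s_t=\frac14\min(t,1/\beta)$ for $t\ge1$. For $x\ge1$ define

$$\mathrm{pen}_t=\sqrt{2v_t(x+t)}+\frac{x+t}{s_t},\qquad \tilde q_x=\sup_{t\ge0}\,(H_t-\mathrm{pen}_t)_+ .\tag{7}$$

The next lemma is proved in the Appendix.

**Lemma 2.1** *Let $x\ge1$ and $\nu_x=\sqrt{2mx}$.*

*(a) We have $(\tilde q_x-q)_+\le|\sum D_i-q|+\Omega$, where $0\le\Omega\le\sum|Z_i|$ and $E\Omega^2\le Cme^{-x}$.*

*(b) If $T$ is a set of $n\le\nu_x$ blocks, then $(q-\tilde q_x)_+\le q_{T^c}+\Delta+Y$, with $\Delta$ non-random. For $n=0$ one has $\Delta=Y=0$. Otherwise*

$$\Delta\le C\{n\log(e\nu_x/n)+\sqrt{nx}+x/\sqrt b\},\qquad EY^2\le C(\beta q+n+\Delta^2/x).$$

*(c) We have $(q-\tilde q_x)_+\le C(\nu_x+x/\sqrt b)+|H_0-q|$, and $E(H_0-q)^2=m+\beta q$.*

Let $\Gamma_x=x+\nu_x+x^2/b$. Apply (b) with $T=S$ if $k\le\nu_x$, and (c) otherwise. Together with (a), this gives, for every $S$ and every event $F$,

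$$E(\tilde q_x-q)_+^2\le2\beta q+Cme^{-x},\tag{8}$$

$$E[(q-\tilde q_x)_+^2;F]\le C\big\{B^2+\beta q+k+k\Gamma_x\big(P(F)+1/x\big)\big\}.\tag{9}$$

We abbreviate $\tilde q=\tilde q_L$ and $\nu=\nu_L=\sqrt{2mL}$. The definition of $L$ and the bound $L\le(1+\log m)\log(eb)$ yield

$$me^{-L}\le\delta\sqrt m,\qquad L^2/b\le C\sqrt L\,(1+\log m)^{3/2}.\tag{10}$$

In particular $\Gamma_L\le C(L+\nu)$.

**Theorem 2.2** *For all $m,b\ge1$ and all $\theta$, the estimator $\tilde\rho=\sqrt{2b}\,\tilde q$ satisfies*

$$E(\tilde\rho-\rho)^2\le C(L+\sqrt{mL})\{1+R(\theta)\}.$$

*Conversely, $\Lambda(m,b)\ge c(L+\sqrt{mL})$.*

**Proof** The upper bound follows from (6) and (8)–(10).

For the converse, suppose that $\Lambda/(L+\nu)\to0$ along a sequence. Each $\Lambda(m,b)$ is positive, because a two-point prior with distinct values of $\rho$ has positive Bayes risk. Hence $d\to\infty$. A subsequence of type (i) or (ii) then contradicts Proposition 3.1 below. ∎

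### 2.2 Sharp oracle inequalities

To reach the exact constant we add a preliminary test, an idea that goes back to Lepskii (1991). When the test finds signal, $\tilde q$ is replaced by a less cautious estimator. The test statistics are sums of truncated or logarithmic likelihood ratios. Such statistics are familiar from sparse signal detection, where the kernel $K_1$ also occurs (Ingster and Suslina, 2003).

The following result contains the upper bound of Theorem 2.1.

**Theorem 2.3** *Fix $0<\epsilon<1$, and let $d\to\infty$ as in case (i) or (ii) of Theorem 2.1. There are estimators $\hat\rho$ such that, for $d$ large, and for all $\theta$ and $S$,*

$$E(\hat\rho-\rho)^2\le\Lambda^*\{(1+\epsilon)\sigma^2(S)+\epsilon(1+\rho_{S^c}^2)\}.\tag{11}$$

**Proof** Given $\theta$ and $S$, put

$$r=k+\beta q_S+\epsilon(\delta+B^2).$$

Since $\epsilon$ may be rescaled, it suffices to construct $\hat q$ with $E(\hat q-q)^2\le(1+C_0\epsilon)\Lambda^*r$ for an absolute constant $C_0$. All $O$ and $o$ terms are uniform in $\theta$ and $S$, but may depend on $\epsilon$ and on the sequence $(m,b)$.

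By (6), each of $k$, $\delta$, $B^2$ and $\beta q$ is $O(r)$. In both cases $\sqrt m=o(\Lambda^*)$, so (8) and (10) give

$$E(\tilde q-q)_+^2=o(\Lambda^*r).\tag{12}$$

Our estimator will equal $\tilde q$ outside a rejection region $F$. It remains to bound the risk on $F$, and the underestimation by $\tilde q$ on $F^c$.

**Case (i).** Here $L$, $L^2/b$ and $\sqrt m$ are $o(\nu)$, while $\nu=o(m)$. Write $K_a=K_b(a,a)$.

*Extreme values of $r$.* Let $0<\eta<1/e$. If $r\le\eta\nu$, then $k\le\eta\nu$, and Lemma 2.1(b) gives

$$E(q-\tilde q)_+^2\le\{C\eta\log^2(e/\eta)+o(1)\}\,\nu r.$$

If $r\ge\nu/\eta$, Lemma 2.1(c) gives the bound $\{C\eta+o(1)\}\nu r$. Fix $\eta$ so small that both bounds are eventually below $\nu r/6\le\Lambda^*r$.

*The test.* Put $\zeta=\epsilon\sqrt\eta$ and $a_0=\zeta\eta$. Choose $A\ge5$ so large that $Cu\log(e/u)\le\zeta$ for $u\le4/(A-1)$, where $C$ is the constant in Lemma 2.1(b). Let $\mathcal A$ consist of $1$ and those numbers $a_0(1+\epsilon)^j$, $j\ge0$, that do not exceed $A$. Put $\omega=\epsilon\eta a_0$ and $M=e^{9A^2}/\omega$.

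Let $\ell_a$ be the likelihood ratio of $X_i$ for $\mu_i=a$ against $\mu_i=0$, and set

$$g_a=\min(\ell_a,M)-E_0\min(\ell_a,M),\qquad G_a=\sum_ig_a(X_i),\qquad\gamma_a(\mu)=E_\mu g_a .$$

By Lemma 6.1, $g_a$ is increasing, so $\gamma_a$ is increasing and non-negative. The same lemma gives $E_0g_a^2\le K_a$ and, for $a,\mu\le A$,

$$\gamma_a(\mu)\ge K_b(a,\mu)-E_0(\ell_\mu\ell_a^2)/M\ge K_b(a,\mu)-\omega.\tag{13}$$

Define

$$F=\{G_a>(1+\epsilon)\nu\sqrt{K_a}\text{ for some }a\in\mathcal A\},\qquad \hat q=H_0\,1_F+\tilde q\,1_{F^c}.$$

*Risk on $F$.* If $r>\sqrt m$, then $E(H_0-q)^2=m+\beta q=o(\nu r)$.

Suppose instead that $r\le\sqrt m$. For any bounded function $f$,

$$|E_\mu f-E_0f|\le\|f\|_\infty\min(2,\sqrt{K_\mu})\le2\|f\|_\infty\min(1,\mu).$$

Since $\sum\min(1,\mu_i)\le k+B=O(\sqrt m)$, it follows that $EG_a=o(\nu)$ and $\operatorname{Var}G_a\le mK_a(1+o(1))$. The summands of $G_a$ are bounded and $\nu=o(m)$, so Bernstein's inequality gives, for large $d$,

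$$P(F)\le|\mathcal A|\,e^{-(1+\epsilon)^2L(1+o(1))}\le e^{-(1+\epsilon)L}.$$

By Hölder's inequality and (10),

$$E[(H_0-q)^2;F]\le2\beta q+2E\big[(\textstyle\sum Z_i)^2;F\big]\le2\beta q+O(me^{-L})=o(\nu r).$$

*Underestimation on $F^c$.* We may assume that $\eta\nu<r<\nu/\eta$. If $EG_a>(1+2\epsilon)\nu\sqrt{K_a}$ for some $a\in\mathcal A$, Chebyshev's inequality gives $P(F^c)=O(m/\nu^2)=O(1/L)$. Then (9) bounds the contribution by $o(\nu r)$. So assume that

$$\sum_i\gamma_a(\mu_i)\le(1+2\epsilon)\nu\sqrt{K_a}\qquad\text{for all }a\in\mathcal A.\tag{14}$$

Split $S$ into $T=\{i\in S:\mu_i>A\}$ and $S'=S\setminus T$. From (13), $\gamma_1(A)\ge A-1$. Hence (14) with $a=1$ shows that $|T|\le4\nu/(A-1)$. Lemma 2.1(b) and the choice of $A$ now give

$$\{E(q-\tilde q)_+^2\}^{1/2}\le q_{S'}+\zeta\nu+o(\nu).\tag{15}$$

Let $k'=|S'|$, so that $k'<\nu/\eta$. If $q_{S'}\le a_0k'$, then $q_{S'}\le\zeta\nu$. Otherwise choose $a\in\mathcal A$ with $a\le q_{S'}/k'\le(1+\epsilon)a$. The function $K_b(a,\cdot)$ is convex and increasing, so (13), (14) and Jensen's inequality imply

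$$k'K_a\le\sum_{S'}K_b(a,\mu_i)\le(1+2\epsilon)\nu\sqrt{K_a}+\omega\nu/\eta\le(1+3\epsilon)\nu\sqrt{K_a}.$$

The last step uses $\sqrt{K_a}\ge a_0$. By the definition of $\kappa_b$, and because $k'(1+\beta a)\le r$,

$$q_{S'}^2\le(1+\epsilon)^2k'^2a^2\le(1+\epsilon)^2\kappa_b\cdot k'\sqrt{K_a}\cdot k'(1+\beta a)\le(1+\epsilon)^2(1+3\epsilon)\Lambda^*r.$$

Finally, $\zeta\nu\le\epsilon\sqrt{6\Lambda^*r}$. Substitution in (15) completes case (i).

**Case (ii).** Now $\Lambda^*\asymp L$. Also $b=e^{L-1}/\sqrt m$, so $\beta$ tends to zero faster than any power of $1/L$. By (4),

$$\Lambda':=1+m\Psi\big((1+2\epsilon)L/m\big)\le1+(1+2\epsilon)^2\Lambda^*.$$

*The test.* For $j=1,\dots,m$ put $p_j=j/m$ and $a_j=\sqrt{\Lambda'/j}$. Definition (3) forces

$$mI(p_j,a_j)>(1+2\epsilon)L.\tag{16}$$

Let

$$g_j(z)=\log\big(1-p_j+p_je^{a_jz-a_j^2/2}\big),\qquad G_j=\sum_ig_j(X_i).$$

Each $g_j$ is convex, increasing and $a_j$-Lipschitz, with $a_j=O(\sqrt L)$. By (5), for large $d$,

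$$\{Ee^{g_j(Z)}\}^m\le\exp\{O(m\beta L^{3/2})\}\le2.\tag{17}$$

With $x_0=1+\log m$, define

$$F=\{\max_jG_j>(1+\epsilon)L\},\qquad\hat q=\tilde q_{x_0}1_F+\tilde q\,1_{F^c}.$$

*Risk on $F$.* We have $\Gamma_{x_0}=o(L)$ and $me^{-x_0}\le1$. If $k\ge1$ or $B>1$, then (8) and (9) give $E(\tilde q_{x_0}-q)^2=o(Lr)$.

In the remaining case $q=B\le1$, and the underestimation is at most $B$. From (5) and (17),

$$P(F)\le2e^{-(1+\epsilon)L}\sum_jEe^{a_j\sum_iD_i}\le e^{-(1+\epsilon/2)L}$$

for large $d$. Lemma 2.1(a) and Hölder's inequality then yield

$$E[(\tilde q_{x_0}-q)_+^2;F]\le2\beta q+O\big(m^2e^{-(1+\epsilon/4)L}\big)=O(r),$$

since $e^{-L}\le\delta$.

*Underestimation on $F^c$.* If $q_S\le\sqrt{k\Lambda'}$, then $\tilde q\ge0$ and the Cauchy–Schwarz inequality give

$$(q-\tilde q)_+^2\le(B+\sqrt{k\Lambda'})^2\le(\epsilon^{-1}+\Lambda')\,r,$$

which is the required bound.

If $q_S>\sqrt{k\Lambda'}=ka_k$, we claim that $P(F^c)=O(1/L)$. Then (9) bounds the contribution by $O(r)$, and the proof is finished.

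By stochastic monotonicity, it is enough to prove the claim when $\mu_i=0$ off $S$ and $q_S=ka_k$. Jensen's inequality, applied first to each $D_i$ and then to the average over $S$, gives

$$EG_k\ge(m-k)Eg_k(Z)+kEg_k(Z+a_k).$$

If $Z$ were standard normal, the right side would equal $mI(p_k,a_k)$. The $L^1$ Berry–Esseen theorem (Goldstein, 2010) bounds the Wasserstein distance between $N(0,1)$ and a standardized sum of $b$ i.i.d. variables by $b^{-1/2}$ times their standardized third absolute moment. The replacement therefore costs $O(ma_k/\sqrt b)=o(1)$, and (16) gives $EG_k\ge(1+2\epsilon)L-o(1)$.

The blocks in $S$ contribute at most $a_k^2(k+\beta q_S)=O(L)$ to $\operatorname{Var}G_k$. If $p_k\ge1/2$, the other blocks contribute at most $a_k^2(m-k)\le\Lambda'$. If $p_k<1/2$, then $g_k\ge-\log2$, so (17) gives $Eg_k^2(Z)\le3$ and they contribute at most $3m$. Thus $\operatorname{Var}G_k=O(L)$, and Chebyshev's inequality proves the claim. ∎

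## 3 Lower Bounds

The ideal risk vanishes at $\theta=0$. An estimator with a good oracle ratio can therefore move far from zero only when the log likelihood ratio against $\theta=0$ reaches about $L$. The next lemma makes this precise. It is a constrained risk argument in the tradition of Lepskii (1991) and Brown and Low (1996).

For a prior $\pi$, let $P_\pi$ be the marginal law of $y$, and let $\ell=dP_\pi/dP_0$.

**Lemma 3.1** *Let $d\to\infty$. Suppose that priors $\pi$ and positive numbers $q_*$ and $r_*$ satisfy, for some fixed $\epsilon,c>0$:*

*(a) $q/q_*\to1$ and $\delta\{1+R(\theta)\}\le(1+o_p(1))\,r_*$ in $\pi$-probability;*

*(b) $P_\pi\{\log\ell\le(1-\epsilon)L\}\to1$;*

*(c) $r_*\ge c\sqrt{m/L}$.*

*Then $\Lambda(m,b)\ge(1+o(1))\,q_*^2/r_*$.*

**Proof** We need only consider estimators whose maximal ratio $\lambda$ in (1) is at most $q_*^2/r_*$. Fix $0<\alpha<1/2$. Since $E_0\hat q^2\le\lambda\delta$, condition (c) gives

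$$P_0(\hat q>\alpha q_*)\le\frac{\delta}{\alpha^2r_*}=O(\sqrt L\,e^{-L}).$$

By (b),

$$P_\pi(\hat q>\alpha q_*)\le e^{(1-\epsilon)L}P_0(\hat q>\alpha q_*)+o(1)\to0.$$

In view of (a), for large $d$ there is a $\theta$ with $q\ge(1-\alpha)q_*$, with $\delta\{1+R(\theta)\}\le(1+\alpha)r_*$, and with $P_\theta(\hat q\le\alpha q_*)\ge1-\alpha$. Hence

$$\lambda\ge\frac{(1-\alpha)(1-2\alpha)^2}{1+\alpha}\,\frac{q_*^2}{r_*}.$$

Now let $\alpha\to0$. ∎

**Proposition 3.1** *In both cases of Theorem 2.1, $\Lambda(m,b)\ge(1+o(1))\Lambda^*$.*

**Proof** Let $\pi_{p,a}$ be the prior under which the blocks of $\theta$ are independent. Each block is zero with probability $1-p$, and otherwise is uniform on the sphere $\mu_i=a$. Then

$$\log\ell=\sum_i\log(1+u_i),\qquad u_i=p\{\ell_a(X_i)-1\}\ge-p.$$

If $mp\to\infty$, taking $S$ to be the set of non-zero blocks verifies condition (a) with $q_*=mpa$ and $r_*=mp(1+\beta a)$.

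*Case (i).* Let $a$ attain the maximum in (2). It stays in a compact subset of $(0,\infty)$ by Section 6.1. Take

$$p=\frac{(1-\epsilon)\nu}{m\sqrt{K_a}},$$

so that $p\to0$ and $mp\asymp\nu$. This gives (a) and (c).

For $u\ge-p$ we have the elementary inequalities

$$(1+u)\log(1+u)-u\le\frac{u^2}{2(1-p)},\qquad(1+u)\log^2(1+u)\le u^2.$$

Also $E_0u_i=0$ and $mE_0u_i^2=2(1-\epsilon)^2L$. Under $P_\pi$, therefore, $\log\ell$ has mean at most $(1-\epsilon)^2L/(1-p)$ and variance at most $2L$. This gives (b). Finally,

$$\frac{q_*^2}{r_*}=\frac{mpa^2}{1+\beta a}=(1-\epsilon)\kappa_b\nu,$$

and $\epsilon$ is arbitrary.

*Case (ii).* By passing to subsequences, assume that $L/m\to h\in(0,\infty]$.

Suppose first that $h<\infty$, so that $m$ and $b$ both tend to infinity. Fix $(p,a)$ with $I(p,a)<h$. By Lemma 6.1, the null law of $\ell_a$ converges to its Gaussian counterpart and has bounded third moments. Under $P_\pi$, each summand of $\log\ell$ thus has mean tending to $I(p,a)$ and bounded variance. So (b) holds for some $\epsilon>0$, and Lemma 3.1 gives $\Lambda\ge(1+o(1))mpa^2$. Take the supremum over such $(p,a)$ and use the continuity of $\Psi$.

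If $h=\infty$, then $\Lambda^*\sim2L$ and one block suffices, as in Johnstone (2001a). Give the first block the prior $N_b(0,\tau I)$, with $b\tau^2/4=(1-2\epsilon)L$, and set the other blocks to zero. Under $P_\pi$, $\log\ell$ is distributed as

$$\tfrac\tau2\chi^2_b-\tfrac b2\log(1+\tau),$$

which has mean at most $b\tau^2/4$ and variance $b\tau^2/2$. Lemma 3.1 applies with $q_*^2=2(1-2\epsilon)L$ and $r_*=1$. ∎

Theorem 2.3 and Proposition 3.1 together prove Theorem 2.1.

## 4 Illustration: Estimation of $\int f^2$

Efromovich and Low (1996) showed that adaptive estimation of $\int f^2$ in white noise entails a logarithmic loss, and Klemelä (2006) studied the constants over $\ell_p$ bodies. Johnstone (2001a) attained the Efromovich–Low rate by thresholding the Haar resolution levels one at a time. Here we compare with the oracle that keeps or kills each level.

Consider the part of $\int f^2$ carried by levels $j=0,\dots,J$, and rescale to unit noise. We observe independent $W_j\sim\chi^2_{2^j}(\xi_j)$ and estimate $\rho=\sum\xi_j$. Put $n(S)=\sum_S2^j$ and $d=2^{J+1}-1$, and define $R(\theta)$ as in (1) with $\sigma^2(S)=2n(S)+4\rho_S$.

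The number of blocks is of order $\log d$. For equal blocks this would raise the constant above 2. Here the geometric growth of the block sizes prevents that, provided the levels are pooled before thresholding.

**Proposition 4.1** *Let $J\to\infty$.*

*(a) We have $\inf_{\hat\rho}\sup_\theta E(\hat\rho-\rho)^2/\{1+R(\theta)\}\sim2\log d$.*

*(b) Let $t_j=\sqrt{2^{j+1}}\sqrt{2\log2^j}$, and suppose that $J-j_0\to\infty$. The levelwise rule*

$$\sum_{j\le j_0}(W_j-2^j)+\sum_{j>j_0}(W_j-2^j-t_j)_+$$

*has maximal ratio at least $(3+2\sqrt2+o(1))\,2\log d$.*

**Proof** (a) For the lower bound, restrict $\theta$ to level $J$ and average any estimator over the other levels, which are then pure noise. The ratio is at least $\Lambda(1,2^J)\sim2\log d$.

For the upper bound we apply the estimator of Laurent and Massart (2000) to a small family of sets. If $S$ has largest element $j$, let $S^+$ be the union of $S$ and all levels up to $j-\lceil\log_2J\rceil$. There are $O(J^2)$ distinct sets $S^+$, and $n(S^+)\le(1+2/J)n(S)$. For each such set $T$, put $x_T=\log\{J^2n(T)\}$ and $\mathrm{pen}(T)=2\sqrt{n(T)x_T}+2x_T$. Define

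$$\hat\rho=\max_T\Big\{\sum_T(W_j-2^j)-\mathrm{pen}(T)\Big\}_+ .$$

Lemma 1 of Laurent and Massart states that $P(\chi^2_n-n\ge2\sqrt{nx}+2x)\le e^{-x}$. Integration gives

$$E(\chi^2_n-n-2\sqrt{nx}-2x)_+^2\le Cne^{-x}.$$

Summing over $T$ and using the decomposition of Section 2.1, we obtain

$$E(\hat\rho-\rho)_+^2\le8\rho+C\le C\{1+R(\theta)\}.$$

Now let $S$ attain $R(\theta)$. If $S$ is empty, the squared underestimation is at most $\rho^2=R(\theta)$. Otherwise, the choice $T=S^+$ gives

$$\{E(\rho-\hat\rho)_+^2\}^{1/2}\le\mathrm{pen}(S^+)+C\sqrt{1+R(\theta)}.$$

Since $x_T\le(1+o(1))\log d$ and $x_T/\sqrt{n(T)}=O(\log J)$, we have $\mathrm{pen}(S^+)^2\le(2+o(1))\log d\cdot2n(S)$. This proves (a).

(b) Fix an integer $n$. Put $\xi_j=2^{3j/4}$ on the top $n$ levels and $\xi_j=0$ elsewhere. With sums taken over those $n$ levels, $R(\theta)\le(1+o(1))\sum2^{j+1}$.

On each top level $\xi_j\ge t_j$ for large $J$, so the bias there is at most $-t_j+\sqrt{\operatorname{Var}W_j}$. On every other level it is at most $\sqrt{\operatorname{Var}W_j}$. These standard deviations sum to $O(2^{J/2})=o(t_J)$. The ratio is thus at least

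$$(1+o(1))\frac{(\sum t_j)^2}{\sum2^{j+1}}\sim2\log d\;\frac{(\sum_{i<n}2^{-i/2})^2}{\sum_{i<n}2^{-i}}.$$

The last fraction tends to $3+2\sqrt2$ as $n\to\infty$. ∎

## 5 Remarks on shrinkage oracles and additive rules

We return to equal blocks. A more powerful oracle chooses weights $w_i\in[0,1]$ and uses $\sum w_i(W_i-b)$. Let $R_{\rm lin}\le R$ be its ideal risk.

**Corollary 5.1** *Theorem 2.1 remains true with $R_{\rm lin}$ in place of $R$ in* (1).

**Proof** Only the upper bound is needed. Given $w$ and $0<\alpha<1$, put $S=\{i:w_i\ge1-\alpha\}$. Then $\rho_{S^c}$ is at most $\alpha^{-1}$ times the absolute bias of the weighted rule, and $\sigma^2(S)$ is at most $(1-\alpha)^{-2}$ times its variance. Apply (11) with $\epsilon=\alpha^2$, and let $\alpha\to0$. ∎

The estimators of Section 2 let the treatment of one block depend on the others. When $m$ is large this cannot be avoided.

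**Proposition 5.1** *For all $m,b\ge1$, any estimator that is a sum of $m$ terms, the $i$th depending only on the $i$th block of $y$, has maximal ratio at least $m\log(eb)/16$ in* (1).

**Proof** In standard units write $\hat q=\sum f_i$, and let $\lambda<\infty$ be its maximal ratio. The risk at zero satisfies

$$(E_0\hat q)^2+\sum\operatorname{Var}_0f_i\le\lambda\delta.$$

Under the prior $\pi_{1,a}$ of Section 3, the Cauchy–Schwarz inequality gives

$$E_\pi\hat q=E_0\hat q+\sum\operatorname{Cov}_0\big(f_i,\ell_a(X_i)\big)\le\sqrt{\lambda\delta}\,(1+\sqrt{mK_a}).$$

On the support of this prior $q=ma$, and the squared bias is at most $\lambda\{\delta+m(1+\beta a)\}$. Hence

$$ma\le\sqrt\lambda\,\Big\{\sqrt{\delta+m(1+\beta a)}+\sqrt\delta+\sqrt{m\delta K_a}\Big\}.$$

Take $a^2=\log(eb)$. Then $\delta\le1/2$, $\beta a\le\sqrt8$ and $\delta K_a\le e/2$, so the expression in braces is at most $4\sqrt m$. ∎

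Thus every additive term-by-term rule has ratio at least $d/16$ against the coordinatewise oracle, while the optimal ratio is of order $\sqrt{d\log d}$.

## 6 Appendix

### 6.1 Chi-square likelihood ratios

**Lemma 6.1** *The likelihood ratio $\ell_a$ is an increasing function, and*

$$E_0\ell_a\ell_{a'}=1+K_b(a,a'),\qquad aa'\le K_1(a,a')\le K_b(a,a')\le e^{aa'}-1,\qquad E_0\ell_a^3\le e^{9a^2}.$$

*As $b\to\infty$ with $a$ fixed, $\ell_a(Z)$ converges in law to $\exp(aZ_\infty-a^2/2)$, where $Z_\infty\sim N(0,1)$.*

**Proof** Let $\vartheta$ be uniform on the sphere of squared radius $\xi=a\sqrt{2b}$ in $\mathbb R^b$. A coordinate of a uniform unit vector has $2j$th moment $(1/2)_j/(b/2)_j$. So, for $z\in\mathbb R^b$,

$$Ee^{\vartheta\cdot z}=\sum_{j\ge0}\frac{(\xi|z|^2/4)^j}{j!\,(b/2)_j}.\tag{18}$$

As a function of the block $z$, the likelihood ratio $\ell_a$ equals $e^{-\xi/2}Ee^{\vartheta\cdot z}$. By (18) it increases with $|z|^2$.

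Gaussian integration gives $E_0\ell_a\ell_{a'}=Ee^{\vartheta\cdot\vartheta'}$, for independent uniform vectors on the two spheres. By (18) this equals $1+K_b(a,a')$. The bounds on $K_b$ hold term by term.

Similarly, by the inequality of arithmetic and geometric means,

$$E_0\ell_a^3=Ee^{\vartheta_1\cdot\vartheta_2+\vartheta_1\cdot\vartheta_3+\vartheta_2\cdot\vartheta_3}\le Ee^{3\vartheta_1\cdot\vartheta_2}=1+K_b(3a,3a)\le e^{9a^2}.$$

Finally, $E_\mu e^{sX_i}\to e^{s\mu+s^2/2}$ as $b\to\infty$. Therefore

$$E\{\ell_a(Z)-e^{aZ-a^2/2}\}^2=1+K_b(a,a)-2e^{-a^2/2}E_ae^{aX_i}+e^{-a^2}Ee^{2aZ}\to0.$$

The last assertion now follows from the central limit theorem. ∎

The function maximized in (2) is at most $\min\{a,\ a^2/\sqrt{K_1(a,a)}\}$, which tends to zero at $0$ and at $\infty$. At $a=1$ it is at least $\{(1+\sqrt8)\sqrt{e-1}\}^{-1}>1/6$. Hence $1/6\le\kappa_b\le C$, and the maximizers lie in one compact subset of $(0,\infty)$. Uniform convergence on that set gives $\kappa_b\to\kappa_\infty$.

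### 6.2 The function $\Psi$

The difference $pa^2/2-I(p,a)$ is the mutual information between an observation from the mixture and its component label. It lies in $[0,\log2]$ and is positive when $p<1$. Since $I$ is continuous in $a$, the first part of (4) follows.

For the second part, let $g(z)=\log(1-p+pe^{az-a^2/2})$ and

$$\varphi(a')=(1-p)Eg(Z_\infty)+pEg(Z_\infty+a').$$

Because $Ee^{g(Z_\infty)}=1$, Jensen's inequality gives $\varphi(a')\le I(p,a')$, with equality at $a'=a$. The function $\varphi$ is convex and $\varphi(0)\le0$. So, for $t\ge1$,

$$I(p,ta)\ge\varphi(ta)\ge t\varphi(a)=tI(p,a).$$

This implies $\Psi(th)\le t^2\Psi(h)$. As $\Psi$ is increasing, it is also continuous.

### 6.3 Proof of Lemma 2.1

Let $H_t^0$ denote $H_t$ with each $X_i$ replaced by $Z_i$. We first show that

$$\log Ee^{sH_t^0}\le s^2v_t/2,\qquad0\le s\le s_t.\tag{19}$$

For $t=0$ this follows from (5). For $t\ge1$ put $V=(Z-t)_+$. Since $s_t\ge1/12$, we have $V^2\le80e^{s_tV}1\{Z>t\}$. Using (5) and $4s_t\le t$,

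$$\log Ee^{s(V-EV)}\le\frac{s^2}2E(V^2e^{sV})\le40s^2Ee^{2s_t(Z-t)}\le40s^2e^{4s_t^2-2s_tt}\le40s^2e^{-t/12}.$$

This proves (19), which also implies $\operatorname{Var}H_t^0\le v_t$.

*Part (a).* Each summand of $H_t$ is 1-Lipschitz, so $H_t\le H_t^0+\sum D_i$. The stated inequality therefore holds with

$$\Omega=\sup_t(H_t^0-\mathrm{pen}_t)_+\le\sum|Z_i|.$$

Take $s=\min\{s_t,\sqrt{2(x+t)/v_t}\}$. Then $s\,\mathrm{pen}_t-s^2v_t/2\ge x+t$ and $s^{-2}\le144m$. Since $u_+^2\le e^u$, (19) gives

$$E(H_t^0-\mathrm{pen}_t)_+^2\le144me^{-x-t}.$$

Summing over $t$ bounds $E\Omega^2$.

*Part (b).* The case $n=0$ holds because $\tilde q_x\ge0$. For $t\ge1$, the increment $(X_i-t)_+-(Z_i-t)_+$ is non-negative and is at least $D_i-t-|Z_i|$. Use the first bound off $T$ and the second on $T$. Since $E|Z|\le1$, we get $q-\tilde q_x\le q_{T^c}+\Delta+Y$, where

$$\Delta=n(t+1)+\mathrm{pen}_t,\qquad Y=\Big|\sum_T(D_i-\mu_i)\Big|+\Big|\sum_T(|Z_i|-E|Z|)\Big|+|H_t^0|.$$

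Here $EY^2\le3(\beta q+n+v_t)$ and $v_t\le\Delta^2/x$.

Choose $t=\lceil48\log(\nu_x/n)+\sqrt{x/n}\,\rceil$. The two parts of the penalty satisfy

$$\sqrt{2v_t(x+t)}\le C\nu_xe^{-t/48}\le Cn,\qquad\frac{x+t}{s_t}\le4(x+t)\Big(\frac1t+\beta\Big)\le C\Big(\sqrt{nx}+\frac x{\sqrt b}+t\Big).$$

These give the stated bound on $\Delta$.

*Part (c).* We have $q-\tilde q_x\le\mathrm{pen}_0+|H_0-q|$, and $\mathrm{pen}_0\le C(\nu_x+x/\sqrt b)$. ∎
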